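# Information Theoretical Optimization in Infinite Volume: k-Point Constraints and k-Body Interactions

Claude

*Autonomous unpublished manuscript*

We carry Topsøe's code length game over to stationary random fields whose k-point marginals are all prescribed. For every field that minimizes the specific information gain, with a finite minimum, we prove that the interaction among k sites, conditional on all other sites, is non-random wherever it is defined. No decay of correlations, low density or interior point condition is assumed. If the field is non-null or hereditary, its conditional distributions are therefore given by a fixed k-body potential and boundary dependent terms of lower order.

## INTRODUCTION OF GAMES OF FINITE ORDER

Let $I$ be a standard Borel space, the *state space*, with a *reference distribution* $\eta$. A *field* is a shift invariant distribution on the configurations $\sigma\in I^{\mathbf Z^d}$, and $M$ is the set of fields. We write $\mu_\Lambda$ for the marginal of $\mu$ on $\Lambda$, $\langle f,\mu\rangle$ for expectation, $H$ for entropy and $D(\cdot\|\cdot)$ for information gain. With $\Lambda_n=\{1,\dots,n\}^d$, the *specific information gain* is
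$$\bar D(\mu)=\lim_n n^{-d}D(\mu_{\Lambda_n}\|\eta^{\Lambda_n})=\sup_n n^{-d}D(\mu_{\Lambda_n}\|\eta^{\Lambda_n}).$$
This functional is affine, and its level sets are compact for setwise convergence of all finite marginals, cf. [6], Chapter 15.

Fix $k\ge2$. The *class* $C_k(\mu)$ consists of the fields which have the same marginal as $\mu$ on every set of $k$ sites, however far apart. We call $\mu$ *canonical* if $\bar D(\mu)$ is finite and minimal in $C_k(\mu)$. A field with finite $\bar D$ which minimizes $\bar D$ under any constraints on its k-point marginals is canonical. So is a minimizer, with finite value, of a free energy $\bar D+\mathcal E$, where $\mathcal E$ is any function of these marginals.

In the relative game of Topsøe [14], nature selects a consistent distribution and an observer selects a codeimprovement. We let nature select from $C_k(\mu)$ and restrict the observer to the set $K_k(\Lambda)$ of *codeimprovements of order k*. These are the functions $\Delta$ on $I^\Lambda$ with $\int e^\Delta\,d\eta^\Lambda=1$ which are sums of bounded measurable functions of at most $k$ coordinates. Each of them is payoff-stable: $\langle\Delta,\cdot\rangle$ is constant on a class. With $\nu_\Delta=e^\Delta\eta^\Lambda$ and $\bar D(\mu)<\infty$ we have
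$$\langle\Delta,\mu\rangle=D(\mu_\Lambda\|\eta^\Lambda)-D(\mu_\Lambda\|\nu_\Delta).\tag{1}$$

The paper [14] closes by asking whether the game can serve modern statistical thermodynamics. A basic question there is whether constraints of order $k$ produce interactions of order $k$. Kuna, Lebowitz and Speer [9] raise the question for point processes and answer it on finite sets. In infinite volume, the theorem of Lanford and Ruelle [10] applies once a summable potential is available as a Lagrange multiplier, but infinitely many constraints need not supply one. For $k=2$, Koralov [8] constructs such a potential for lattice gases of small density whose pair correlation $g$ satisfies $\sum_{x\ne0}|g(x)-1|<1$. The uniqueness theorems [7], [4] and the inversion formula [5] start from fields already known to be Gibbsian. Zhang and Torquato [16] conjecture that every realizable pair correlation comes from a pair potential.

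Interactions in an infinite system are read off from conditional distributions. For finite $\Lambda$, let $p_\Lambda(s\mid\omega)$ be the density of the absolutely continuous part of $\mu$ with respect to $\eta^\Lambda\times\mu_{\Lambda^c}$. Here $s\in I^\Lambda$, and only the part of $\omega$ outside $\Lambda$ matters. For finite $I$ and uniform $\eta$, this is a constant multiple of the conditional probability of $s$ given the outside.

Our main result, Theorem 3, concerns an arbitrary canonical field. It says that the k-body part of $\log p_B(\cdot\mid\omega)$, $|B|=k$, does not depend on $\omega$ where it is defined. For binary fields and $k=2$, this means that the odds ratio of two sites, given all other sites, is a constant. Theorem 4 turns this into a potential for non-null and for hereditary fields. The terms of order below $k$ may depend on the boundary condition, and an example shows that they need not be determined by the potential and a fixed external field.

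The proof does not pass to the limit in the observer's codes, whose coefficients we do not control. It uses only their order. We begin with the finite inequality which makes this possible.

## SPLIT CODES

Let $V=\{0,1\}^k$ and $\mathbf 1=(1,\dots,1)$, and let $|v|$ be the number of ones in $v$. A function $F:V\to[0,\infty)$ is *admissible* if $F(v)>0$ for $v\neq\mathbf 1$. Its *ratio* is
$$R(F)=\prod_{v\in V}F(v)^{(-1)^{k-|v|}}\in[0,\infty).$$
The ratio is multiplicative, and it equals 1 for a positive function which ignores one of the coordinates.

We view $x\in V^n$ as a matrix with $k$ rows and with columns $x_1,\dots,x_n$. A real function on $V^n$ is *split* if it can be written $G_1+\dots+G_k$, where $G_j$ does not depend on row $j$. A distribution $\nu>0$ is *split* if its code $-\log\nu$ is split. For $n=1$, expansion in monomials shows that $\log F$ is split if and only if $R(F)=1$.

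The first lemma is the estimate of Babai, Nisan and Szegedy [1].

**Lemma 1.** *Let $\pi$ be a product distribution on $V$, let $f:V\to\mathbf C$, and let $G$ be split on $V^n$. Then*
$$\Big|\sum_x\pi^n(x)\,e^{\mathrm iG(x)}\prod_{i=1}^nf(x_i)\Big|^{2^k}\le N(f)^n,\qquad N(f)=\mathrm E\prod_{e\in V}f^{[e]}(u_1^{e_1},\dots,u_k^{e_k}).$$
*Here $u^0,u^1$ are independent with law $\pi$, and $f^{[e]}$ is $f$ or $\bar f$ according as $|e|$ is even or odd.*

Proof. The rows are independent under $\pi^n$. Apply the Cauchy–Schwarz inequality once for each row. The $j$-th application duplicates row $j$ and removes the factors of modulus 1 coming from $G_j$. The final expectation factorizes over the columns. □

**Theorem 1.** *Let $Q$ be an admissible distribution on $V$ with $R(Q)<1$. There are $\varepsilon>0$ and a neighbourhood $U$ of $Q$ such that*
$$D(m\|Q_1\times\dots\times Q_n)+D(m\|\nu)\ge\varepsilon n\tag{2}$$
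*for all $n$, all $Q_1,\dots,Q_n\in U$, all distributions $m$ on $V^n$ and all split distributions $\nu$ on $V^n$.*

No bound is placed on the code of $\nu$. The case $R(Q)=0$ is related to multiparty set disjointness, where Lemma 1 has been combined with sparse distributions and polynomial methods, cf. [12].

Proof. Write $\mathcal A(P,\nu)=\sum_x\sqrt{P(x)\nu(x)}$. We first show that $\mathcal A(Q^n,\nu)$ is exponentially small when $Q$ is replaced by a special distribution with the same ratio.

Let $0<q<1/2$, $b=q/(1-q)$ and $\tau=b^k$. Let $\pi$ be the law of $k$ independent bits with mean $q$. For complex $w$ put
$$\psi(v)=(-b)^{k-|v|},\qquad \pi_w=(1+w\psi)\,\pi .$$
Under $\pi$, the function $\psi$ is a product of $k$ independent factors. Each factor has mean 0, second moment $b$ and higher moments of modulus at most $b$. In particular $\langle\psi^2,\pi\rangle=\tau$.

For $w\in[-1,0]$, $\pi_w$ is an admissible distribution. We have $R(\pi_{-1})=0$, and $R(\pi_w)\to1+w$ as $q\to0$. Put $s=(1-R(Q))/2$. For small $q$ there is thus a $w_0\in[-1,-s]$ with $R(\pi_{w_0})=R(Q)$. Since $\sqrt{1+u}\le1+u/2-u^2/12$ on $[-1,1]$,
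$$\mathcal A(\pi_{w_0},\pi)\le e^{-c\tau},\qquad c=s^2/12.\tag{3}$$

Let $\nu$ be split. Then $G=\log(\nu/\pi^n)$ is split and is at most $T=nk\log(1/q)$. Put $t=c\tau n$, so that $t<T$. Let $\chi$ be the convolution of the indicators of $[t-\frac12,T+\frac12]$ and $[-\frac12,\frac12]$. It takes values in $[0,1]$, equals 1 on $[t,T]$ and vanishes below $t-1$. By Plancherel's theorem, $\chi(y)=\int e^{\mathrm i\xi y}\hat\chi(\xi)\,d\xi$ with $\int|\hat\chi|\le\sqrt{T+1}$. We estimate the polynomial
$$\Gamma(w)=\sum_x\pi_w^n(x)\,\chi(G(x))$$
on two circles.

Let $|w|=2$, and expand $N(1+w\psi)$ according to the set $S\subseteq V$ of factors from which $\psi$ is taken. The empty set gives 1 and singletons give 0. If $|S|\ge2$, every coordinate contributes a moment of positive order, and a coordinate in which two members of $S$ differ contributes two. Such a term has modulus at most $2^{|S|}b^{k+1}$. Hence $N(1+w\psi)\le1+Lb\tau$ with $L=3^{2^k}$. Lemma 1, applied to each $\xi G$, gives
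$$|\Gamma(w)|\le\sqrt{T+1}\;e^{Lb\tau n},\qquad|w|=2.\tag{4}$$

Next let $|w|=\delta=\sqrt{c/2}$. As $\langle e^G,\pi^n\rangle=1$, the inequalities of Cauchy–Schwarz and Markov give
$$|\Gamma(w)|^2\le\pi^n(G>t-1)\,(1+\delta^2\tau)^n\le e^{1-c\tau n/2}.\tag{5}$$

Put $\alpha=\log2/\log(2/\delta)$. Hadamard's three circles theorem at radius 1 and the maximum principle yield, by (4) and (5),
$$\pi_{w_0}^n(G\ge t)\le\Gamma(w_0)\le2\sqrt{T+1}\,\exp\big(-(\alpha c/4-Lb)\tau n\big).$$
The constants $\alpha,c,L$ do not depend on $q$. Fix $q$ so small that $Lb\le\alpha c/8$. Treating $\{G\ge t\}$ and $\{G<t\}$ separately and using (3), we obtain
$$\mathcal A(\pi_{w_0}^n,\nu)\le\Gamma(w_0)^{1/2}+e^{t/2}e^{-c\tau n}\le K\theta_0^{\,n},\tag{6}$$
where $K\ge1$ and $\theta_0<1$ are independent of $n$ and $\nu$.

We return to $Q$. Define $\ell(v)=\lambda\pi_{w_0}(v)/Q(v)$ for $v\ne\mathbf 1$, and define $\ell(\mathbf 1)>0$ by $R(\ell)=1$. Choose $\lambda>0$ so small that $\ell<1$. The identity $Q\ell=\lambda\pi_{w_0}$ also holds at $\mathbf 1$, since its two sides have the same ratio.

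Given $x$, mark column $i$ with probability $\ell(x_i)$, independently for each $i$. Reveal the set $S$ of marked columns and the values of the other columns. If $x$ has law $Q^n$, then $|S|$ is binomial $(n,\lambda)$ and the marked columns have conditional law $\pi_{w_0}^S$. If $x$ has law $\nu$, their conditional law is split, because $\log\ell$ is split. The two joint laws of $(x,S)$ have affinity $\mathcal A(Q^n,\nu)$. Hence (6), followed by Cauchy–Schwarz over the revealed data, gives
$$\mathcal A(Q^n,\nu)\le K\theta^n,\qquad\theta=(1-\lambda+\lambda\theta_0^2)^{1/2}<1.$$
Powers of $\nu$ are split. Applying the bound to them and taking roots, we may replace $K$ by 1.

Finally choose $\gamma>0$ and $\varepsilon>0$ with $\theta+2^k\gamma=e^{-\varepsilon/2}$, and let $U$ be the set of $Q'$ with $\sqrt{Q'}<\sqrt Q+\gamma$ pointwise. When some columns are fixed, $\nu$ becomes a split distribution of the others times a number at most 1. Expanding $\prod_i(\sqrt{Q(x_i)}+\gamma)$, we therefore find
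$$\mathcal A(Q_1\times\dots\times Q_n,\nu)\le\sum_{j=0}^n\binom nj(2^k\gamma)^j\theta^{n-j}=e^{-\varepsilon n/2}.$$
By Jensen's inequality, $D(m\|P)+D(m\|\nu)\ge-2\log\mathcal A(P,\nu)$, and (2) follows. □

## THE RELATIVE GAME

We first check that the observer loses nothing by being confined to order $k$. The argument is the usual duality for I-projections, cf. [3] and [14], followed by a tiling.

**Theorem 2.** *If $\bar D(\mu)<\infty$, then*
$$\lim_n\,n^{-d}\sup_{\Delta\in K_k(\Lambda_n)}\langle\Delta,\mu\rangle=\min_{\mu'\in C_k(\mu)}\bar D(\mu').$$
*In particular, $\mu$ is canonical if and only if there are $\Delta_n\in K_k(\Lambda_n)$ with*
$$D(\mu_{\Lambda_n}\|\nu_{\Delta_n})=o(n^d).\tag{7}$$

Proof. Denote the supremum by $\beta_n$. By payoff-stability and (1), $\beta_n\le n^d\bar D(\mu')$ for every $\mu'\in C_k(\mu)$.

Let $E$ be the space spanned by the bounded measurable functions of at most $k$ coordinates in $\Lambda_n$. For a linear functional $l$ on $E$, let $J(l)$ be the infimum of $D(m\|\eta^{\Lambda_n})$ over the distributions $m$ which represent $l$. The level sets of $D(\cdot\|\eta^{\Lambda_n})$ are setwise compact. So a finite infimum is attained, and the convex function $J$ is lower semi-continuous for pointwise convergence. Its conjugate is $f\mapsto\log\int e^f d\eta^{\Lambda_n}$. By the Fenchel–Moreau theorem, $J(\langle\cdot,\mu\rangle)=\beta_n$. Thus some distribution $m_n$ on $I^{\Lambda_n}$ has the k-point marginals of $\mu$ and information gain $\beta_n$.

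Tile $\mathbf Z^d$ with independent copies of $m_n$ and average over shifts. By convexity and additivity of $D$, the resulting field has $\bar D\le n^{-d}\beta_n$. Its marginal on a fixed set of $k$ sites tends to that of $\mu$ in total variation. A cluster point along a suitable subsequence lies in $C_k(\mu)$ and has $\bar D\le\liminf n^{-d}\beta_n$. This proves the formula, and the last assertion follows from (1). □

Let $B=\{y_1,\dots,y_k\}$ be a set of $k$ sites. A *cube* is an element $a=(a_j^0,a_j^1)_{j\le k}$ of $I^{2k}$, offering two letters at each site. Its vertices are the configurations $a(v)=(a_j^{v_j})_{j\le k}\in I^B$, $v\in V$. Put
$$F_{a,\omega}(v)=p_B(a(v)\mid\omega).$$

**Theorem 3.** *Let $\mu$ be canonical. For every set $B$ of $k$ sites there is a measurable function $r_B:I^{2k}\to[0,\infty)$ such that, for $\eta^{2k}\times\mu$-almost all $(a,\omega)$,*
$$F_{a,\omega}\text{ admissible}\quad\Longrightarrow\quad R(F_{a,\omega})=r_B(a).$$

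The proof compares two copies of the system. For Ising models, the cancellation used in its last step is familiar from duplicate variables [11] and foldings [2]. Conditioning on everything outside a sparse set is also the device behind erasure entropy [15].

Proof. It suffices to prove that the triples $(a,\omega,\omega')$ with $F_{a,\omega}$ and $F_{a,\omega'}$ admissible and $R(F_{a,\omega})<R(F_{a,\omega'})$ form a null set for $\eta^{2k}\times\mu\times\mu$. Assume the contrary.

Put $\bar p(a,\omega)=2^{-k}\sum_vF_{a,\omega}(v)$. Where $\bar p>0$, let $P(a,\omega)$ be $F_{a,\omega}$ normalized to a distribution. By second countability there are admissible distributions $P,P'$ with $R(P)<R(P')$ such that
$$c=\int\min\big(\bar p(a,\omega),\bar p(a,\omega')\big)\,1\{P(a,\omega)\in O,\ P(a,\omega')\in O'\}\,d\eta^{2k}d\mu\,d\mu>0\tag{8}$$
for all open neighbourhoods $O,O'$ of $P,P'$. Note that $P'>0$.

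Let $v^*$ be $v$ with its last bit reversed, and define the *fold*
$$(P*P')(v)=\frac{P(v)P'(v^*)}{\lambda(P,P')},\qquad\lambda(P,P')=\sum_vP(v)P'(v^*).$$
The distribution $Q=P*P'$ is admissible, and $R(Q)=R(P)/R(P')<1$. Take $\varepsilon$ and $U$ from Theorem 1. Fix $O,O'$ so small that on $O\times O'$ the fold lies in $U$ and $\lambda\ge\lambda_0>0$.

*Step 1: hiding a configuration in a cube.* Draw $\sigma$ from $\mu$ and, independently, $X$ uniformly from $V$. Form a cube $a$ by putting $a(X)=\sigma_B$ and drawing its other $k$ letters independently from $\eta$. On the event $X=v$, the law of $(a,\sigma_{B^c})$ has absolutely continuous part $2^{-k}F_{a,\sigma}(v)$ relative to $\eta^{2k}\times\mu_{B^c}$. Hence the conditional law of $a$ given $\sigma_{B^c}$ dominates $\bar p(\cdot,\sigma)\eta^{2k}$. Also, the conditional law of $X$ given $(a,\sigma_{B^c})$ is $P(a,\sigma)$, for $\eta^{2k}\times\mu$-almost all points of $\{\bar p>0\}$.

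For a box $W\supseteq B$, let $P_W(a,\sigma)$ be the conditional law of $X$ given $(a,\sigma_{W\setminus B})$. For fixed $a$, let $\bar p_W(a,\sigma)$ be the conditional $\mu$-expectation of $\bar p(a,\sigma)$ given $\sigma_{W\setminus B}$. Let $W$ increase to $\mathbf Z^d$. By martingale convergence,
$$\delta_W=H(X\mid a,\sigma_{W\setminus B})-H(X\mid a,\sigma_{B^c})\to0,\qquad e_W=\int|\bar p_W-\bar p|\,d\eta^{2k}d\mu\to0.$$
Moreover $\bar p_W\to\bar p$ almost everywhere, and $P_W\to P(\cdot,\cdot)$ almost everywhere on $\{\bar p>0\}$. Let $c_W$ be the integral (8) formed with $\bar p_W$ and $P_W$. By Fatou's lemma, $c_W-2e_W\ge c/2$ for all large $W$. Fix such a $W$.

*Step 2: many cubes.* Place $N\sim n^d/|W|$ disjoint translates $W_i=W+z_i$ in $\Lambda_n$, and put $B_i=B+z_i$. Carry out the hiding independently at each $B_i$, obtaining $X_i$ and $a_i$. Let $\zeta$ be the restriction of $\sigma$ to $\Lambda_n\setminus\bigcup B_i$, and put $Z=(\zeta,a_1,\dots,a_N)$. Let $m_Z$ be the conditional law of $\mathbf X=(X_1,\dots,X_N)$ given $Z$. Let $P_i$ be $P_W$ evaluated at $a_i$ and $\sigma_{W_i\setminus B_i}$; it is a function of $Z$.

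Given $\sigma_{B_i^c}$, the pair $(X_i,a_i)$ is independent of the other pairs. Therefore $H(X_i\mid Z,(X_j)_{j\ne i})\ge H(X_i\mid a_i,\sigma_{B_i^c})$, and
$$\mathrm E\,D\Big(m_Z\Big\|\prod_iP_i\Big)=\sum_iH(X_i\mid a_i,\sigma_{W_i\setminus B_i})-H(\mathbf X\mid Z)\le N\delta_W.\tag{9}$$
For the same reason, the $i$-th marginal $m_{Z,i}$ satisfies $\mathrm E\,D(m_{Z,i}\|P_i)\le\delta_W$.

Take $\Delta_n$ as in (7). Let $\sigma[Z,x]$ be the configuration equal to $a_i(x_i)$ on each $B_i$ and to $\zeta$ elsewhere. Let $\nu_Z(x)$ be the distribution proportional to $\exp\Delta_n(\sigma[Z,x])$. It is the conditional law of $\mathbf X$ given $Z$ when the same experiment starts from $\nu_{\Delta_n}$. By the chain rule,
$$\mathrm E\,D(m_Z\|\nu_Z)\le D(\mu_{\Lambda_n}\|\nu_{\Delta_n})=o(N).\tag{10}$$

*Step 3: coupling two copies.* We construct two copies $Z,Z'$ together. Take $\zeta,\zeta'$ independent. For $i=1,\dots,N$ in turn, draw $(a_i,a_i')$ from a maximal coupling of the law of $a_i$ given $(\zeta,a_1,\dots,a_{i-1})$ and its primed counterpart. Each copy then has the correct law. Call $i$ *good* if $a_i=a_i'$, $P_i\in O$ and $P_i'\in O'$.

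By Step 1, the first of the coupled laws dominates $f_i\,\eta^{2k}$, where $f_i(a)$ is the conditional expectation of the translate of $\bar p(a,\sigma)$ given $(\zeta,a_1,\dots,a_{i-1})$. The translate of $\bar p_W(a,\sigma)$ is a function of $a$ and $\zeta$, so its mean $L^1$-distance from $f_i$ is at most $e_W$. The maximal coupling puts at least $\min(f_i,f_i')\eta^{2k}$ on the diagonal. Hence
$$\Pr(i\text{ good})\ge c_W-2e_W\ge c/2.$$

Given $Z,Z'$, draw $\mathbf X,\mathbf X'$ independently from $m_Z,m_{Z'}$. Let $S$ be the set of good $i$ with $X_i'=X_i^*$. Pinsker's inequality, applied to $m_{Z,i}$ and $m_{Z',i}$, gives
$$\mathrm E|S|\ge N\big(\lambda_0c/2-2\sqrt{\delta_W}\big).\tag{11}$$

*Step 4: folding.* Reveal $S$ and all $(X_i,X_i')$ with $i\notin S$. What remains unknown is $x=(X_i)_{i\in S}\in V^S$. Condition the three distributions
$$m_Z\times m_{Z'},\qquad\prod_iP_i\times\prod_iP_i',\qquad\nu_Z\times\nu_{Z'}$$
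on the revealed data. The first becomes some distribution $m$. The second becomes $\prod_{i\in S}P_i*P_i'$, whose factors lie in $U$. The third becomes a distribution $\nu$ proportional to $\exp(\Delta_n(\sigma)+\Delta_n(\sigma'))$, where the two configurations are now functions of $x$.

We claim that $\nu$ is split. Consider a term $f_A$ of $\Delta_n$, depending on a set $A$ of at most $k$ sites. If, for some $j$, the set $A$ contains none of the sites $y_j+z_i$ with $i\in S$, then $f_A(\sigma)+f_A(\sigma')$ does not depend on row $j$. Otherwise $A$ consists of exactly one such site for each $j$. At the first $k-1$ of them, $\sigma$ and $\sigma'$ agree. At the last, they carry the two letters offered by the common cube, in one order or the other. So $f_A(\sigma)+f_A(\sigma')$ does not depend on row $k$. This proves the claim.

Apply (2) on $V^S$ and take expectations. By the chain rule, (9) and (10),
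$$\varepsilon\,\mathrm E|S|\le2N\delta_W+o(N).$$
With (11) and $n\to\infty$, this gives $\varepsilon(\lambda_0c/2-2\sqrt{\delta_W})\le2\delta_W$ for all large $W$. Since $\varepsilon,\lambda_0,c$ do not depend on $W$ and $\delta_W\to0$, we have a contradiction. □

To obtain a potential we need enough admissible cubes. Call $\mu$ *non-null* if it is equivalent to $\eta^\Lambda\times\mu_{\Lambda^c}$ for every finite $\Lambda$. Call $\mu$ *hereditary* if it is absolutely continuous with respect to these measures and there is a letter $o$ with $\eta(\{o\})>0$ such that, almost everywhere, $p_\Lambda(s\mid\omega)$ stays positive when letters of $s$ are replaced by $o$. The second notion allows hard cores.

**Theorem 4.** *Let $\mu$ be canonical, and either non-null or hereditary. There are measurable functions $\Phi_B:I^B\to(-\infty,\infty]$, $|B|=k$, such that for every finite $\Lambda$, almost everywhere,*
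$$p_\Lambda(s\mid\omega)=\exp\Big(-\sum_{B\subseteq\Lambda,\,|B|=k}\Phi_B(s_B)-\sum_{A\subseteq\Lambda,\,|A|<k}u^\Lambda_A(s_A,\omega_{\Lambda^c})\Big)\tag{12}$$
*with suitable $u_A^\Lambda$ taking values in $(-\infty,\infty]$. In the non-null case all terms are finite. In the hereditary case $\Phi$ can be chosen shift invariant.*

Proof. We use a reference configuration. In the hereditary case it is constantly $o$. In the non-null case we draw it from $\eta^{\mathbf Z^d}$, avoiding countably many null sets. Put $\Phi_B(s_B)=-\log r_B(a)$, where $a_j^0$ is the reference letter at $y_j$ and $a_j^1=s_{y_j}$. By stationarity, the same $r_B$ may be used for all translates of $B$.

Fix $\Lambda$. For $A\subseteq\Lambda$, let $F(A)$ be the value of $p_\Lambda(\cdot\mid\omega)$ at the configuration which is $s$ on $A$ and the reference configuration elsewhere. For $B\subseteq\Lambda$, the density $p_\Lambda$ is $p_B$ times the density of $\mu_{B^c}$ relative to $\eta^{\Lambda\setminus B}\times\mu_{\Lambda^c}$. The latter factor does not depend on the letters in $B$, and it is positive on an admissible cube. So Theorem 3 shows that, for almost all $(s,\omega)$ and all disjoint $A,B\subseteq\Lambda$ with $|B|=k$,
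$$B'\mapsto F(A\cup B'),\ B'\subseteq B,\quad\text{has ratio }e^{-\Phi_B(s_B)}\text{ whenever it is admissible.}\tag{13}$$

For $|A|<k$, put $u_A=\infty$ if $F(A)=0$, and otherwise define $u_A$ recursively by $\sum_{A'\subseteq A}u_{A'}=-\log F(A)$. Let $\tilde F(A)$ be the right hand side of (12) with both sums restricted to subsets of $A$. Then $F(A)=\tilde F(A)$ for $|A|<k$.

For larger $A$ we use induction. If $F$ vanishes at a proper subset of $A$, then $F(A)=\tilde F(A)=0$. Otherwise choose $B\subseteq A$ with $|B|=k$. On the sets between $A\setminus B$ and $A$, both $F$ and $\tilde F$ are admissible with ratio $e^{-\Phi_B(s_B)}$, and they agree except possibly at $A$. Hence they agree at $A$. The case $A=\Lambda$ is (12). □

The next statement is a counterpart of Henderson's theorem [7], and of the uniqueness of the observer's optimal strategy in [14].

**Proposition 1.** *Let $C\subseteq M$ be a convex union of classes. If $\mu_1$ and $\mu_2$ both minimize $\bar D$ on $C$, with finite value, then the same functions $r_B$ serve for both.*

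Proof. The field $\mu=(\mu_1+\mu_2)/2$ is also a minimizer, hence canonical. The density $d\mu_i/d\mu$ is shift invariant, hence almost surely measurable at infinity ([6], Proposition 14.9). So the function $p_B$ of $\mu$ is a version of that of $\mu_i$. Apply Theorem 3 to $\mu$. □

## THE ABSOLUTE GAME

In this section $I$ is finite and $\eta$ is uniform. Then $\bar D=\log|I|-\bar H$, where $\bar H$ is the entropy per site, and every class contains a canonical field. We give a condition on the prescribed marginals alone under which Theorem 4 applies.

For a strictly positive distribution $\gamma$ on $I$, let $\mu^\delta$ arise from $\mu$ by replacing each letter, independently with probability $\delta$, by a new letter drawn from $\gamma$. Put $T\mu=\int_0^1\mu^\delta d\delta$. The class $C_k(\mu)$ is *inner* if
$$(1-\varepsilon)\mu'+\varepsilon T\mu\in C_k(\mu)$$
for some $\gamma$, some $\mu'\in M$ and some $0<\varepsilon<1$. This depends only on the class. It is a one-directional form of the algebraic inner point condition in [3] and [14].

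Inner classes are dense. Indeed, for any $\mu_0\in M$, the field $\mu=(1-\varepsilon)\sum_{j\ge0}\varepsilon^jT^j\mu_0$ satisfies $\mu=(1-\varepsilon)\mu_0+\varepsilon T\mu$.

**Theorem 5.** *All canonical fields of an inner class are non-null. They satisfy (12) with a common, finite and shift invariant potential $\Phi$.*

Proof. Let $\mu$ be canonical, take $\Delta_n$ as in (7), and let $\kappa_n=-\log\nu_{\Delta_n}\ge0$ be the corresponding code. The cost $u_n(\delta)=n^{-d}\langle\kappa_n,\mu^\delta\rangle$ is a polynomial of degree at most $k$, non-negative on $[0,1]$. We have $u_n(0)\to\bar H(\mu)$. As $\kappa_n$ is cost-stable, $\varepsilon\int_0^1u_n\le u_n(0)$. All norms on polynomials of degree at most $k$ are equivalent, so $|u_n'|\le L$ on $[0,1]$ for some constant $L$. Entropy never exceeds cost, and therefore
$$\bar H(\mu^\delta)\le\bar H(\mu)+L\delta.\tag{14}$$

Let $\sigma^\delta$ be the perturbed configuration, and let $p^\delta$ be the conditional law of $\sigma_0$ given $\sigma^\delta$ off the origin. Put $q^\delta=(1-\delta)p^\delta+\delta\gamma$. By subadditivity of conditional entropy,
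$$\bar H(\mu^\delta)-\bar H(\mu)\ge H(\sigma_0^\delta\mid\sigma_0)-H(\sigma_0\mid\sigma^\delta)=\mathrm E\,[H(q^\delta)-H(p^\delta)].$$
The identity for the entropy of a mixture ([14], Lemma 4) gives $H(q^\delta)\ge(1-\delta)H(p^\delta)+\delta D(\gamma\|q^\delta)$. Together with (14), this yields
$$\mathrm E\,D(\gamma\|q^\delta)\le L+\log|I|.$$

Now $p^\delta$ is the conditional expectation of $p^0$ given $\sigma^\delta$ off the origin. Approximating $p^0$ by local functions, we see that $p^\delta\to p^0$ in $L^1$ as $\delta\to0$. By Fatou's lemma $\mathrm E\,D(\gamma\|p^0)<\infty$, so $p^0$ is almost surely strictly positive. Changes of one letter, and hence of finitely many letters, thus preserve null sets. So $\mu$ is non-null, and hereditary for any choice of $o$. Apply Theorem 4 and Proposition 1. □

## TWO SPECIAL CASES

Consider first the lattice gas: $I=\{0,1\}$ and $k=2$. A field *realizes* $(\rho,g)$ if $\mathrm E\sigma_0=\rho$ and $\mathrm E\sigma_0\sigma_x=\rho^2g(x)$ for $x\ne0$. For fixed $\rho$, the realizable $g$ form a convex set containing the ideal gas $g\equiv1$. Theorem 3 applies at every point of this set. The next theorem leaves out only the last point of each ray from the ideal gas.

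**Theorem 6.** *Let $0<\rho<1$, and assume that $(\rho,1+\theta(g-1))$ is realizable for some $\theta>1$. Then $(\rho,g)$ has a realization of maximal entropy. There is a unique even function $\varphi:\mathbf Z^d\setminus\{0\}\to\mathbf R$ such that every such realization satisfies*
$$p_\Lambda(s\mid\omega)\propto\exp\Big(-\sum_{\{x,y\}\subseteq\Lambda}\varphi(x-y)s_xs_y+\sum_{x\in\Lambda}h_x^\Lambda(\omega_{\Lambda^c})s_x\Big)\tag{15}$$
*for all finite $\Lambda$, with suitable finite $h_x^\Lambda$. Furthermore, $\varphi(x)\to0$ as $|x|\to\infty$.*

Proof. Mixing with the ideal gas realizes $(\rho,g)$. If $\gamma$ has mean $\rho$, then $T$ preserves $\rho$ and multiplies $g-1$ by $\int_0^1(1-\delta)^2d\delta=1/3$. Solving $(1-\varepsilon)\theta+\varepsilon/3=1$, we see that the class is inner. Theorem 5 gives (15), and $\varphi$ is unique because $e^{-\varphi}$ is a conditional odds ratio.

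Let $L(\sigma)$ be the logarithm of the conditional odds at the origin, and let $\sigma^y$ be $\sigma$ with the letter at $y\neq0$ reversed. Then $|L(\sigma^y)-L(\sigma)|=|\varphi(y)|$ almost surely. By stationarity, the densities of the laws of the $\sigma^y$ relative to $\mu$ are identically distributed, hence uniformly integrable. Approximating $L$ in probability by local functions, we conclude that $L(\sigma^y)-L(\sigma)\to0$ in probability as $|y|\to\infty$. □

If $\varphi$ happens to be summable, then $h_x^\Lambda(\omega)+\sum_{y\notin\Lambda}\varphi(x-y)\omega_y$ does not depend on $\Lambda$ and is measurable at infinity. If in addition $\mu$ is trivial at infinity, this quantity is constant and $\mu$ is a Gibbs field in the ordinary sense.

In general it is not constant. Use the letters $\pm1$ and prescribe $\mathrm E\sigma_0=0$ and $\mathrm E\sigma_0\sigma_x=m^2$ for all $x\ne0$, where $0<m<1$. The mean $Y$ of an ergodic component satisfies $\mathrm EY^2=m^2$. The entropy of the component is at most $\log2-\sum_{j\ge1}Y^{2j}/(2j(2j-1))$, which is strictly concave in $Y^2$. So the only canonical field is the even mixture of the independent fields with means $m$ and $-m$. Its pair potential vanishes, and its one-body term takes two values.

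We turn to point processes in $\mathbf R^d$, with the unit Poisson process as reference. Such a process is *hereditary* if, for bounded $\Lambda$, the configuration $\xi$ in $\Lambda$ has a conditional density $p_\Lambda(\xi\mid\omega)$ given the outside, which almost everywhere stays positive when points are removed.

**Theorem 7.** *Let $\mu$ be a hereditary stationary point process. Assume that its information gain per unit volume is finite, and minimal among stationary processes with the same factorial moment measures of orders $1,\dots,k$. Then there is a translation invariant function $\Phi$ of k-point sets such that, for bounded $\Lambda$ and almost everywhere,*
$$p_\Lambda(\xi\mid\omega)=\exp\Big(-\sum_{B\subseteq\xi,\,|B|=k}\Phi(B)-\sum_{A\subseteq\xi,\,|A|<k}u^\Lambda(A,\omega_{\Lambda^c})\Big),$$
*with all terms in $(-\infty,\infty]$.*

Proof. Cut $\mathbf R^d$ into dyadic cells of side $2^{-l}$ and regard the content of a cell as a letter, with the empty cell as $o$. The resulting hereditary field is canonical. Indeed, a competitor in its class has the same factorial moment measures up to order $k$. Averaging the competitor over translations makes it stationary, keeps these measures and does not increase the information gain.

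Let $\Phi^{(l)}$ be the potential from Theorem 4. For large $l$, the points of a finite configuration lie in distinct cells. Define $\Phi(B)$ as the eventual value of $\Phi^{(l)}(B)$ if this sequence is eventually constant, and as 0 otherwise. Let $\Lambda$ be a dyadic box and $F(A)=p_\Lambda(A\mid\omega)$ for $A\subseteq\xi$. Then (13) holds with $\Phi^{(l)}$ for all large $l$, hence with $\Phi$. By consistency of conditional densities it holds for every bounded $\Lambda$.

By stationarity, (13) also holds with $\Phi(\cdot+t)$, for each $t$. By Fubini's theorem we may therefore replace $\Phi(B)$ by the essential value of $t\mapsto\Phi(B+t)$ where this function is almost everywhere constant, and by 0 elsewhere. The new function is translation invariant. The induction in the proof of Theorem 4 completes the argument. □

One might expect the results above to be instances of a general multiplier rule, saying that only constrained sets of sites interact. For strictly positive solutions of finite problems this rule is correct. In infinite volume it is false.

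Take $d=1$, $I=\mathbf R$ and $\eta$ standard normal. Let $\mu$ be the centred Gaussian field with spectral density
$$f(t)=|\sin t|^{1/2}/(2+\cos t).$$
Prescribe its pair marginals at all distances except 1. A consistent field has spectral density $f(t)+2c\cos t$ for some $c$, and $f(0)=f(\pi)=0$ forces $c=0$. Hence the Gaussian field minimizes $\bar D$, and the minimum is finite since $\log f$ is integrable. As $1/f$ is integrable, the conditional law of $(\sigma_0,\sigma_1)$ given all other sites is normal, and the entries of its inverse covariance matrix are Fourier coefficients of $1/f$, cf. [13]. The off-diagonal entry is a positive multiple of $\int_{-\pi}^{\pi}\cos^2t\,|\sin t|^{-1/2}dt$. So neighbours interact although their joint law was left free. By Theorem 3, this phenomenon cannot raise the order of the interaction on admissible cubes.

Two limitations remain. We do not prove that the potential is summable, and we do not identify the terms of lower order in general, so the conjecture of [16] in its usual Gibbsian form is not claimed. Also, Theorem 3 gives no information about conditional distributions whose supports contain no admissible cube. It would be interesting to know whether, for finite $I$, the representation (12) always holds on the support.
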